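# Balanced confidence bands for distributed regression from logarithmically many machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer regression produces $P$ independent local estimators, whose spread can be turned into a simultaneous confidence band on $T$ prediction points. The guarantee for the existing bootstrap band needs $P\gg\log^9T$. We ask how few machines suffice. We group the prediction points into blocks of size at most $m$ and construct a balanced band that is calibrated once $P\gg\log T\cdot\log^8(mP)$. The band adapts to arbitrary correlations within blocks and needs no symmetry. For local base algorithms its coverage is asymptotically exact. The main tool is a Gaussian approximation, with vanishing relative error, for the maximum of correlated empirical likelihood statistics. It holds down to probabilities almost exponentially small in $P$. We apply the result to Kernel Ridge Regression.

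## 1 Introduction

Let $N$ i.i.d. observations follow the model $y_i=f^*(X_i)+\varepsilon_i$, with $X_i\in\mathbb R^d$ and $\mathbb E[\varepsilon_i\mid X_i]=0$. They are divided among $P$ machines. Each machine runs the same base algorithm on its $S=N/P$ observations and reports predictions $\hat{\mathsf f}_p\in\mathbb R^T$ at fixed points $\tilde X_1,\dots,\tilde X_T$. From these vectors alone we want a band covering $\mathsf f^*=(f^*(\tilde X_t))_{t\le T}$ with probability $1-\alpha$.

Avanesov (2021) obtains such a band by resampling the $\hat{\mathsf f}_p$. His band is balanced in the sense of Beran (1988): all $2T$ one-sided constraints receive the same tail probability. That probability is calibrated jointly, so correlated prediction points are not paid for twice. His error bound, based on Chernozhukov, Chetverikov and Kato (2017), vanishes only if $P\gg\log^9T$.

For point estimation the usual question is how large $P$ may be (Zhang, Duchi and Wainwright, 2015). This band raises the opposite question, because its effective sample size is the number of machines. Avanesov's experiment includes $P=64$ and $T=512$, where already $\log^3T>3P$. How few machines can support a balanced band that adapts to correlation?

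Without symmetry, the results we know stop at $P\gg\log^2T$ or earlier.

- Chernozhukov, Chetverikov, Kato and Koike (2022) validate the bootstrap for maxima when $P\gg\log^5T$.
- For separate tests, normal calibration needs $P\gg\log^3T$, and the bootstrap-$t$ reaches about $P\gg\log^2T$ (Fan, Hall and Yao, 2007).
- Das (2026) reaches $P\gg\log^2T$ for self-normalized maxima, assuming spectral bounds and vanishing joint third moments.
- Relative error bounds for maxima of sums and self-normalized sums appear in arXiv:2612.11551 and arXiv:2612.20356. For such statistics, skewness invalidates the Gaussian tail beyond probabilities $e^{-o(P^{1/3})}$, even when $T=1$.

There is also an impossibility theorem. For bounded observations with an arbitrary unknown correlation matrix, Su (2026) proves that the Gaussian critical value is attainable if and only if $P\gg\log^2T$.

We show that these barriers disappear when one adapts to correlation only within groups of at most $m$ points. Of the nine logarithms in Avanesov's condition, one remains $\log T$ and eight become $\log(mP)$. If $m$ is polynomial in $P$, this allows $\log T=o(P/\log^8P)$. When predictions have a finite range of dependence, nothing is lost by the grouping: the coverage is asymptotically exact and the critical value is the Gaussian one.

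The pointwise intervals come from empirical likelihood (Owen, 1988). Chang, Chen, Tang and Wu (2021) calibrated maxima of such statistics by reducing them to $t$-statistics, a reduction that fails in our range. For a single bounded mean, related intervals at exponentially small levels are studied by Ming, Ramdas, Shen, Wang and Waudby-Smith (2026). Our contribution concerns the joint law and its calibration from the data.

## 2 The method

Let $\bar{\mathsf f}=P^{-1}\sum_p\hat{\mathsf f}_p$. For a candidate value $a$ at the $t$-th point, put
$$
L_t(a)=\sup_{\vartheta\in\mathbb R}\sum_{p=1}^P\log\big(1+\vartheta(\hat{\mathsf f}_{p,t}-a)\big),\qquad I_t(z)=\{a:L_t(a)\le z^2/2\}.\tag{1}
$$
The logarithm of a nonpositive number is $-\infty$. The set $I_t(z)$ is Owen's interval, and it contains $\bar{\mathsf f}_t$.

To choose the common critical value $z$, fix a partition of $[T]$ into blocks of size at most $m$. Let $e_t\in\mathbb R^P$ be the unit vector proportional to $(\hat{\mathsf f}_{p,t}-\bar{\mathsf f}_t)_{p\le P}$, or any fixed unit vector if these residuals vanish. Draw multipliers $\omega\sim\mathcal N(0,I_P)$ under the bootstrap measure $\mathbb P^\flat$. For a block $B$ set
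$$
\gamma^\flat_t=\langle\omega,e_t\rangle,\qquad q_B^\flat(z)=\mathbb P^\flat\Big\{\max_{t\in B}|\gamma_t^\flat|>z\Big\}.
$$
Define $\hat z$ by
$$
\prod_B\big(1-q^\flat_B(\hat z)\big)=1-\alpha.\tag{2}
$$
The band is $\mathcal I=I_1(\hat z)\times\dots\times I_T(\hat z)$.

**Remark 1.** Singleton blocks give the Šidák correction, and a single block gives the usual joint multiplier calibration. In regression the natural blocks are groups of nearby points. The method needs no refitting and no communication beyond the vectors $\hat{\mathsf f}_p$.

## 3 Theoretical analysis

We write $\bar\Phi$ for the standard normal tail and $\|\cdot\|_2$ for the $L_2$-norm of a random variable. The constants $\mathrm c,\mathrm C>0$, and those implicit in $O(\cdot)$, are absolute unless stated otherwise. Throughout, $0<\alpha\le1/4$ and $\Lambda=\log(2mP)$.

### 3.1 General theory

We use only that the vectors $\hat{\mathsf f}_p$ are i.i.d. Let $\sigma_t^2=\mathrm{Var}[\hat{\mathsf f}_{p,t}]>0$ and $Z_{p,t}=(\hat{\mathsf f}_{p,t}-\mathbb E\hat{\mathsf f}_{p,t})/\sigma_t$.

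**Assumption 1 (Tails).** There is $\mathcal G\ge1$ such that $\mathbb P\{|Z_{p,t}|>(1+u)\mathcal G\}\le e^{-u}$ for all $t$ and $u>0$.

**Assumption 2 (Bias).** For all $t$, $|\mathbb E\hat{\mathsf f}_{p,t}-\mathsf f_t^*|\le\mathcal B\sigma_t$.

Both follow from Assumptions 1–3 of Avanesov (2021). Let $\gamma$ be a centered Gaussian vector with the covariance of $Z_p$, and define
$$
p_B(z)=\mathbb P\{\mathsf f^*_t\notin I_t(z)\text{ for some }t\in B\},\qquad q_B(z)=\mathbb P\Big\{\max_{t\in B}|\gamma_t|>z\Big\},
$$
$$
\Delta(z)=\left(\frac{\mathcal G^2z^2\Lambda^8}{P}\right)^{1/6}+z\sqrt P\,\mathcal B .
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. If $1\le|B|\le m$, $z\ge1$ and $\Delta(z)\le\mathrm c$, then*
$$
\left|\frac{p_B(z)}{q_B(z)}-1\right|\le\mathrm C\,\Delta(z).
$$

The covariance within $B$ is arbitrary and may be singular. The proof applies to any nonempty subset of the one-sided constraints. In particular, each of them fails with probability $(1+O(\Delta(z)))\bar\Phi(z)$, so the intervals are balanced under the true law.

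Since the error is relative, it can be summed over any number of blocks. Put
$$
\bar z=\sqrt{2\log(4T/\alpha)},\qquad\Delta=\Delta(\bar z).
$$

**Theorem 2.** *Under Assumptions 1 and 2, with arbitrary dependence between the prediction points,*
$$
\mathbb P\{\mathsf f^*\notin\mathcal I\}\le\log\frac1{1-\alpha}+\mathrm C\Delta .
$$

For $\alpha=0.05$ the leading term is $0.0513$. Using $e^{-\alpha}$ on the right of (2) makes it exactly $\alpha$. For local base algorithms there is a two-sided statement.

**Assumption 3 (Finite range).** There is $\eta>0$ such that subvectors of $\hat{\mathsf f}_p$ are jointly independent whenever the corresponding sets of prediction points are at mutual sup-distance greater than $\eta$.

This holds for window-based smoothers when the design is fixed or the local sample size is Poisson. Tile $\mathbb R^d$ by half-open cubes of side $\eta$, called cells. Take as blocks the cubes of $K^d$ cells in a grid whose offset is uniform on $\{0,\dots,K-1\}^d$ and independent of the data. Let $m$ bound the number of prediction points in any such cube, and let $\Gamma$ be the distribution function of $\|\gamma\|_\infty$.

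**Theorem 3.** *Under Assumptions 1–3, with these blocks,*
$$
\big|\mathbb P\{\mathsf f^*\in\mathcal I\}-(1-\alpha)\big|+\mathbb E\big|\Gamma(\hat z)-(1-\alpha)\big|\le\mathrm C\Delta+\frac{\mathrm Cd\,2^d}K .
$$

No stationarity, smoothness or correlation gap is required. The next result shows that neither the original band nor a single block works in this range.

**Proposition 1.** *Let all $\hat{\mathsf f}_{p,t}$ be independent Bernoulli variables with mean $\mathsf f^*_t=3/4$. Fix $\alpha$ and let $\sqrt P\ll\log T\ll P/\log^8P$. Then the coverage tends to zero for*

1. *the band of Avanesov (2021), with its defining equalities read as quantiles;*
2. *the band (1)–(2) with a single block.*

In this example, if $T(3/4)^P\to\infty$, then with high probability some point receives $P$ identical predictions. Every band discussed here collapses to a wrong value at that point. So the first power of $\log T$ in our condition cannot be lowered for these bands.

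The proof of Theorem 1 views $\prod_p(1+\vartheta Z_{p,t})$ as a likelihood ratio. This is familiar from testing by betting (Waudby-Smith and Ramdas, 2024), and changes of measure for maxima are used by Siegmund and Yakir (2000). We tune $\vartheta$ for each $t$ so that its Kullback–Leibler divergence equals that of a Gaussian shift. We then use Lindeberg's method with a soft maximum (Chatterjee, 2005). The key step, formula (7) below, splits each replacement into two parts. The first involves only marginal laws and nearly cancels by the tuning. The second involves only differences between nearly identical coordinates. The remaining errors are absorbed by moving the threshold, a device also used by Su (2026).

**Remark 2.** We do not claim that the exponents $8$ and $1/6$ are optimal. For $m=T$ they reproduce Avanesov's powers of $\log T$ and $P$, and better bounds for sums are known in that case. The gain is for $\log m$ much smaller than $\log T$.

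### 3.2 Kernel Ridge Regression

Let each machine minimize $S^{-1}\sum_i(y_i-f(X_i))^2+\rho\|f\|_{\mathcal H}^2$ over a reproducing kernel Hilbert space $\mathcal H$. Let $(\mu_j,\phi_j)$ be the Mercer eigenpairs of the kernel's integral operator $W$ under the design law, and let $\mathcal T=\sum_j\mu_j/(\mu_j+\rho)$.

**Assumption 4.** The eigenfunctions are uniformly bounded, and $f^*=W^r\psi$ with $r\in(1/2,1]$ and $\psi\in L_2$. Given $X_i$, the noise is sub-Gaussian with a fixed constant and has variance at least $c_0>0$. For every $t$,
$$
\sum_j\frac{\mu_j^2\,\phi_j(\tilde X_t)^2}{(\mu_j+\rho)^2}\ge c_0\mathcal T .
$$

The two lower bounds replace Avanesov's assumed lower bound on the variance of the estimator. The displayed one holds for translation-invariant kernels on a torus with uniform design and polynomial eigendecay.

**Corollary 1.** *Under Assumption 4, with $\mathrm c,\mathrm C$ depending on its constants,*
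$$
\mathbb P\{\mathsf f^*\notin\mathcal I\}\le\log\frac1{1-\alpha}+\mathrm C\left(\frac{\bar z^2\Lambda^8}P\right)^{1/6}+\mathrm C\bar z\sqrt N\rho^r\|\psi\|_{L_2}+2Pe^{-\mathrm cS/\mathcal T^2}.
$$

For example, let $\mu_j\asymp j^{-b}$ and $\rho\asymp N^{-b/(2br'+1)}$ with $1/(2b)<r'<r-1/(2b)$. Let $T$ be polynomial in $N$ and $m$ polynomial in $P$. Then all three remainders vanish with $P\asymp\log N\,(\log\log N)^9$ machines.

## A Proof of Theorem 1

Replace each point of $B$ by two coordinates, carrying $Z_{p,t}$ and $-Z_{p,t}$, and restrict (1) to $\vartheta\ge0$. In this section $s,t$ range over these $M\le2m$ coordinates. The lemmas allow $z\ge1/2$. Put
$$
x=\frac{z^2}2,\quad\theta=\frac z{\sqrt P},\quad\tau=30\mathcal G\Lambda,\quad\kappa=10\theta\tau,\quad\beta=\kappa^{-1/3},\quad\delta=\frac\Lambda\beta=\kappa\beta^2\Lambda .
$$
The number $\delta$ is a constant multiple of the first term of $\Delta(z)$, so we assume it is sufficiently small. Then $P,\Lambda,\beta$ are large, $\beta\le P^{1/6}$, and $z,\tau\le\sqrt P$. Also $Me^{-\Lambda}\le1/P$.

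Call a quantity *negligible* if it is $O(e^{-x}/P)$. Such a quantity is $O(\delta\bar\Phi(z))$.

Call a random vector $\xi\in\mathbb R^M$ an *increment* if
$$
\mathbb Ee^{\xi_t}=1,\qquad\mathbb E\xi_te^{\xi_t}=\theta^2/2\qquad\text{for all }t,\tag{3}
$$
and either $\|\xi\|_\infty\le\kappa$, or $\xi=\theta\gamma-\theta^2/2$ for a centered Gaussian $\gamma$ with unit variances. Write $D_{st}=\sqrt P\,\|\xi_s-\xi_t\|_2$. Every increment satisfies
$$
\begin{gathered}
\mathbb E\xi_t^2e^{\xi_t}=\theta^2(1+O(\kappa)),\qquad D_{st}\le\mathrm Cz,\\
\mathbb Ee^{(\xi_s+\xi_t)/2}\le e^{-\mathrm cD_{st}^2/P},\qquad\mathbb Ee^{\xi_s+\beta(\xi_s-\xi_t)}\le e^{\mathrm C\beta^2D_{st}^2/P}.
\end{gathered}\tag{4}
$$
For Gaussian increments this is a direct computation. For bounded ones, the first line follows from (3) and $ue^u-e^u+1=u^2(1+O(\kappa))/2$ for $|u|\le\kappa$. With $u=\xi_t-\xi_s$, the two expectations in the second line equal
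$$
1-\tfrac12\mathbb E(e^{\xi_s/2}-e^{\xi_t/2})^2\quad\text{and}\quad1+\mathbb Ee^{\xi_s}\big(e^{-\beta u}-1+\beta(e^u-1)\big).
$$
The bounds follow because $\beta\kappa\le1$.

**Lemma 1.** *Let $\xi,\xi'$ be increments with $|D_{st}-D'_{st}|=O(\kappa)(D_{st}+\sqrt\Lambda)$ for all $s,t$. Let $\ell,\ell'$ be sums of $P$ independent copies of them. For $|a|\le1/2$,*
$$
\mathbb P\{\max_t\ell_t>x-a\}\le e^{\mathrm C\delta}\,\mathbb P\{\max_t\ell'_t>x-a-\mathrm C\delta\}+\mathrm Ce^{-x}/P.
$$
*The same holds with $\ell$ and $\ell'$ exchanged.*

*Proof.* The hypothesis is symmetric up to its constant, so one direction suffices. For a small constant $c_1$ put
$$
n=\big\lceil c_1(z^2+\Lambda)/(\beta\theta)^2\big\rceil,\qquad\varsigma=\theta\sqrt n .
$$
Then $n\le P/4$ and $\varsigma\asymp(z+\sqrt\Lambda)/\beta$. Write $\ell=y+U$, where $U$ is the sum of the last $n$ increments. Let $t^*$ be the first maximizer of $y_t$.

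*Step 1: the last $n$ increments hardly change the maximizer.* Suppose $\max\ell>x-a$ but $\ell_{t^*}\le x-a-C_1\delta$. Then some pair $s,t$ satisfies
$$
\ell_s>x-a,\qquad y_t\ge y_s,\qquad U_s-U_t\ge C_1\delta .
$$
By Markov's inequality and (4), a given pair does so with probability at most
$$
e^{a-x-C_1\Lambda}\;\mathbb Ee^{(y_s+y_t)/2}\;\mathbb Ee^{U_s+\beta(U_s-U_t)}\le e^{a-x-C_1\Lambda}\exp\big(-\mathrm cD_{st}^2+\mathrm Cc_1(1+\Lambda/z^2)D_{st}^2\big).
$$
For small $c_1$ the last exponent is at most $\mathrm C\Lambda$, since $D_{st}\le\mathrm Cz$. For large $C_1$ the sum over all pairs is negligible.

*Step 2: the last $n$ increments provide smoothing.* Let $h(w)=\bar\Phi(\varsigma/2-w/\varsigma)$. We claim that for every $t$ and $w$,
$$
e^{-\mathrm C\delta}h(w-\mathrm C\delta)-\mathrm Ce^{w-\Lambda}\le\mathbb P\{U_t>-w\}\le e^{\mathrm C\delta}h(w+\mathrm C\delta)+\mathrm Ce^{w-\Lambda}.\tag{5}
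$$
For Gaussian increments the probability equals $h(w)$. For bounded ones, change the measure by the density $e^{U_t}$. Then
$$
\mathbb P\{U_t>-w\}=\tilde{\mathbb E}[e^{-U_t};U_t>-w],
$$
and the integrand is at most $e^w$. Under the new measure $U_t$ is a sum of i.i.d. terms bounded by $\kappa$. Its mean is $\varsigma^2/2$ and its standard deviation is $\varsigma_t=\varsigma(1+O(\kappa))$.

Since $\kappa\Lambda^{3/2}/\varsigma\le\mathrm C\delta$, Lemma 5 applies to both tails up to $3\sqrt\Lambda$ standard deviations. There it places the standardized distribution function between $\Phi(u\pm\mathrm C\kappa\Lambda/\varsigma)$. The quantile coupling with a standard normal $G$ therefore gives
$$
U_t=\varsigma^2/2+\varsigma_tG+O(\kappa\Lambda)\quad\text{on }\{|G|\le2\sqrt\Lambda\}.
$$
On the corresponding range, the densities of $\varsigma_tG$ and $\varsigma G$ have ratio $e^{O(\kappa\Lambda)}$. The complement has probability $O(e^{-\Lambda})$ under both. As $\kappa\Lambda\le\delta$, this proves (5).

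We will apply (5) conditionally on $y$, with $t=t^*$ and $w=\max y-x+O(1)$. The additive terms are then negligible, because $\mathbb Ee^{\max y}\le M$.

*Step 3: derivatives of $h$.* Let $k(w)=\varsigma^{-1}\Phi'(w/\varsigma+\varsigma/2)$ and $g(w)=e^{-w}h(w)$. Then
$$
h'=e^wk,\qquad g(w)=\int_0^\infty e^{-u}k(w-u)\,du,\qquad g'''=k''-g''.
$$
Splitting according to whether $|w/\varsigma+\varsigma/2|\le\mathrm C\sqrt\Lambda$ gives
$$
|k^{(j)}|\le\mathrm C(\sqrt\Lambda/\varsigma)^j(k+e^{-\Lambda}),\qquad j=1,2.
$$
Put $\bar h=h+h'+e^{w-\Lambda}$. Since $\sqrt\Lambda/\varsigma\le\mathrm C\beta$,
$$
|h''|\le\mathrm C\beta\bar h,\qquad|h'''|\le\mathrm C\beta^2\bar h,\qquad e^w(|g''|+|g'''|)\le\frac{\mathrm C\Lambda}{\varsigma^2}\bar h,\qquad\bar h\le\mathrm C\beta e^w.\tag{6}
$$
In particular $|\bar h'|\le\mathrm C\beta\bar h$. Shifts of size $O(\kappa)$ thus change $\bar h$ by a bounded factor.

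*Step 4: replacing one increment.* Let $F(y)=\beta^{-1}\log\sum_te^{\beta y_t}$, so that $\max y\le F(y)\le\max y+\delta$. In this step $y$ is a sum of $P-n-1$ independent increments, each of either kind, and $|a|\le1$. Put
$$
w=F(y)-x+a,\qquad\pi_t=e^{\beta(y_t-F(y))},\qquad\bar\xi=\sum_t\pi_t\xi_t,\qquad v=\tfrac12\sum_{s,t}\pi_s\pi_t(\xi_s-\xi_t)^2 .
$$
Note that $\mathbb Ee^{F(y)}\le M$.

Suppose $\|\xi\|_\infty\le\kappa$. Reweighting $\pi$ by $e^{u\xi}$, $0\le u\le\beta$, changes the variance $v$ by a factor $1+O(\beta\kappa)$. Hence
$$
F(y+\xi)-F(y)=\bar\xi+\tfrac12\beta v\,(1+O(\beta\kappa)).
$$
Expand both $h(F(y+\xi)-x+a)$ and $\sum_t\pi_th(w+\xi_t)$ around $w+\bar\xi$. By (6),
$$
h(F(y+\xi)-x+a)=\sum_t\pi_th(w+\xi_t)+\frac v2\big(\beta h'(w)-h''(w)\big)+O\big(\kappa\beta^2v\,\bar h(w)\big).\tag{7}
$$
For the first term write $h(w+\xi_t)=e^we^{\xi_t}g(w+\xi_t)$ and expand $g$. By (3), (4) and (6),
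$$
\mathbb E_\xi h(w+\xi_t)=e^w\Big(g+\frac{\theta^2}2g'+\frac{\theta^2}2g''\Big)(w)+O\Big(\frac{\kappa\theta^2\Lambda}{\varsigma^2}\bar h(w)\Big).\tag{8}
$$
The main term does not depend on the law of the increment, and $\theta^2/\varsigma^2\le\mathrm C\beta^2/P$.

A Gaussian increment violates $\|\xi\|_\infty\le\kappa$ with probability at most $e^{-20\Lambda}$. On that event every term in the expansions behind (7) and (8) is at most $\mathrm CPe^{w+2\|\xi\|_\infty}$. By Cauchy–Schwarz, the event contributes $O(e^{-x}/P^2)$ in expectation.

Now $\mathbb E_\xi v=(2P)^{-1}\sum\pi_s\pi_tD_{st}^2$ and $|D_{st}^2-D_{st}'^2|\le\mathrm C\kappa(D_{st}^2+\Lambda)$. So exchanging $\xi$ for $\xi'$ changes the expectation of (7) by at most
$$
\frac{\mathrm C\kappa\beta^2}P\,\mathbb E\Big[\bar h(w)\sum_{s,t}\pi_s\pi_t(D_{st}^2+\Lambda)\Big]+\frac{\mathrm Ce^{-x}}{P^2}.
$$
Because $e^{F(y)}\pi_s\pi_t\le e^{(y_s+y_t)/2}$, bounds (4) and (6) give
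$$
\mathbb E[\bar h(w)\pi_s\pi_t]\le\mathrm C\beta e^{-x-\mathrm cD_{st}^2}\qquad\text{when }D_{st}^2\ge\Lambda.
$$
For large $C_2$, the pairs with $D_{st}^2>C_2\Lambda$ therefore contribute $O(e^{-x}/P^2)$. The whole change is at most
$$
\frac{\mathrm C\delta}P\,\mathbb E\bar h(w)+\frac{\mathrm Ce^{-x}}{P^2}.\tag{9}
$$

*Step 5: moving the threshold.* Let $y^{(i)}$ be the sum of $i$ copies of $\xi$ and $P-n-i$ copies of $\xi'$. Put $H_i(a)=\mathbb Eh(F(y^{(i)})-x+a)$, an increasing function.

An increment has sup-norm at most $\kappa$ with probability at least $1/2$. Thus (9) and the stability of $\bar h$ give, with $\delta_1=\mathrm C\delta/P\le\kappa$ and any $a'\in[a,a+\delta_1]$,
$$
H_i(a)\le H_{i-1}(a)+\delta_1\big(H_{i-1}(a')+H'_{i-1}(a')\big)+\mathrm Ce^{-x}/P^2 .
$$
Choosing $a'$ by the mean value theorem yields
$$
H_i(a)\le(1+\delta_1)H_{i-1}(a+\delta_1)+\mathrm Ce^{-x}/P^2 .
$$
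Iterate this bound. Up to negligible terms, with $\mathrm C$ growing along the chain,
$$
\mathbb P\{\max\ell>x-a\}\le e^{\mathrm C\delta}H_{P-n}(a+\mathrm C\delta)\le e^{\mathrm C\delta}H_0(a+\mathrm C\delta)\le e^{\mathrm C\delta}\mathbb P\{\max\ell'>x-a-\mathrm C\delta\}.
$$
The first inequality uses Step 1 and (5). The last uses $F\le\max+\delta$ and the lower bound in (5) for $\xi'$. ∎

For Gaussian increments $\ell$ has the law of $z\gamma-x$, so $\mathbb P\{\max\ell>x-a\}=\mathbb P\{\max\gamma>z-a/z\}$. Lemmas 1 and 6 therefore give a comparison of Gaussian tails.

**Lemma 2.** *Let $\gamma,\gamma'$ be centered Gaussian vectors with unit variances. If $\|\gamma_s-\gamma_t\|_2-\|\gamma'_s-\gamma'_t\|_2=O(\tau\sqrt{\Lambda/P})$ for all $s,t$, then*
$$
\mathbb P\{\max\gamma'>z\}=(1+O(\delta))\,\mathbb P\{\max\gamma>z\}.
$$

We next pass to empirical likelihood, using the following fact.

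**(∗)** Let $f$ be concave with $f(0)=0$, and let $f''\le-P/4$ on the part of $[0,3\theta]$ where $f$ is finite. If $\sup_{\vartheta\ge0}f>x'$ and $x'\le z^2$, then $\sup_{[0,3\theta]}f>x'$.

Otherwise $f'(3\theta)\ge0$, which forces $f(3\theta)\ge9z^2/8>x'$.

**Lemma 3.** *Let $V_p\in\mathbb R^M$ be i.i.d. and centered, with unit variances and $\|V_p\|_\infty\le2\tau$. Let $\gamma$ be centered Gaussian with the same covariance. Put $\ell_t(\vartheta)=\sum_p\log(1+\vartheta V_{p,t})$ and $L^V=\max_t\sup_{\vartheta\ge0}\ell_t(\vartheta)$. Then*
$$
\mathbb P\{L^V>x\}=(1+O(\delta))\,\mathbb P\{\max\gamma>z\}.
$$

*Proof.* Let $R(u)=(1+u)\log(1+u)-u-u^2/2$, so that $|R'(u)|\le u^2$ near zero. By continuity there is $\theta_t=\theta(1+O(\kappa))$ such that $Y_t=\theta_tV_t$ satisfies
$$
\theta_t^2/2+\mathbb ER(Y_t)=\theta^2/2 .
$$
Then $\xi_t=\log(1+Y_t)$ is an increment. Subtracting the equations for $s$ and $t$ gives
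$$
|\theta_s^2-\theta_t^2|\le2\mathbb E\big[(Y_s^2+Y_t^2)|Y_s-Y_t|\big]\le\mathrm C\kappa\theta\|Y_s-Y_t\|_2 .
$$
Hence $|\theta_s-\theta_t|\le\mathrm C\kappa\|Y_s-Y_t\|_2$, and so $D_{st}=z\|V_s-V_t\|_2(1+O(\kappa))$. Lemma 1 thus applies to $\xi$ and $\theta\gamma-\theta^2/2$.

Clearly $L^V\ge\max_t\ell_t(\theta_t)$. By Lemmas 1 and 6, it remains to show that the event
$$
\{L^V>x,\ \max_t\ell_t(\theta_t)\le x-\delta\}\tag{10}
$$
has negligible probability.

By Chernoff's bound, $\sum_pV_{p,t}^2\ge P/2$ for all $t$ outside an event of probability $Me^{-\mathrm cP/\tau^2}$. This is negligible because $P/\tau^2=100z^2/\kappa^2$. We work outside this event, where $\ell_t''\le-P/4$ on $[0,3\theta]$.

Fix $t$. Let $\chi(u)=\log(1+u)-u/(1+u)$, which lies in $[u^2/4,u^2]$ for small $u$. Put
$$
a=x-\ell_t(\theta_t),\qquad\zeta=x-\sum_p\chi(Y_{p,t}),\qquad\Omega=\min(\zeta^2/z^2,|\zeta|).
$$
Then $\theta_t\ell_t'(\theta_t)=\zeta-a$. We claim that $a\le\mathrm C\Omega$ whenever $\sup\ell_t>x$.

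We may assume $a>0$. By (∗), some $\vartheta=(1-u)\theta_t\in(0,3\theta]$ has $\ell_t(\vartheta)>x$. Taylor's formula at $\theta_t$ gives
$$
(1-u)a+u^2z^2/10<|u\zeta|,\qquad\text{hence}\qquad|u|<10|\zeta|/z^2 .
$$
If $|\zeta|\le z^2/20$, then $|u|\le1/2$ and $a\le20\zeta^2/z^2=20\Omega$. Otherwise $\Omega\ge|\zeta|/20$. Since $\ell_t(\vartheta)>0$ implies $\sum_pY_{p,t}>0$, we have
$$
\ell_t(\theta_t)\ge-\sum_pY_{p,t}^2\ge-4(x-\zeta).
$$
So $a\le5x+4|\zeta|\le\mathrm C\Omega$, and the claim holds.

Change the measure by the density $e^{\ell_t(\theta_t)}$. By (3), $\zeta$ becomes a sum of centered i.i.d. terms bounded by $\mathrm C\kappa^2$, with total variance at most $\mathrm C\kappa^2z^2$. Bernstein's inequality gives $\tilde{\mathbb P}\{\Omega>u\}\le2e^{-\mathrm cu/\kappa^2}$. The contribution of $t$ to (10) is therefore at most
$$
e^{-x}\,\tilde{\mathbb E}[e^{\mathrm C\Omega};\mathrm C\Omega\ge\delta]\le\mathrm Ce^{-x-\mathrm c\delta/\kappa^2}.
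$$
As $\delta/\kappa^2=\beta^5\Lambda$, the sum over $t$ is negligible. ∎

*Proof of Theorem 1.* Assumption 1 gives
$$
\mathbb E\big[(1+\|Z_p\|_\infty)^2;\|Z_p\|_\infty>\tau\big]\le e^{-20\Lambda}.\tag{11}
$$
Let $J=\{p:\|Z_p\|_\infty>\tau\}$. Replace each $Z_p$ with $p\in J$ by an independent draw from the law of $Z_p$ given $\|Z_p\|_\infty\le\tau$. Standardize all the resulting vectors by the means and standard deviations $\nu_t$ of that conditional law.

This produces vectors $V_p$ as in Lemma 3, independent of $J$ and $(Z_p)_{p\in J}$. By (11), conditioning changes the first two moments by $O(e^{-20\Lambda})$. By Lemma 2 we may therefore use the original Gaussian vector in Lemma 3.

Let $Z^\circ_{p,t}=\pm(\hat{\mathsf f}_{p,t}-\mathsf f^*_t)/(\sigma_t\nu_t)$, with the sign of the coordinate, and let $\ell_t^\circ(\vartheta)=\sum_p\log(1+\vartheta Z_{p,t}^\circ)$. Since (1) is scale invariant,
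$$
p_B(z)=\mathbb P\Big\{\max_t\sup_{\vartheta\ge0}\ell^\circ_t(\vartheta)>x\Big\}.
$$
For $p\notin J$ we have $|Z^\circ_{p,t}-V_{p,t}|\le b:=2\mathcal B+P^{-3}$. As before, $\sum_{p\notin J}(Z^\circ_{p,t})^2\ge P/2$ and $\sum_pV_{p,t}^2\ge P/2$ for all $t$ outside a negligible event. So (∗) restricts both $\ell^\circ_t$ and $\ell_t$ to $[0,3\theta]$.

Put $a=6P\theta b=O(\Delta(z))$. On $[0,3\theta]$,
$$
|\ell_t^\circ-\ell_t|\le a\ \text{ if }J=\emptyset,\qquad e^{\ell^\circ_t}\le Qe^{\ell_t+a}\ \text{ always},\qquad Q=\prod_{p\in J}\mathrm C(1+\|Z_p\|_\infty).
$$
By (11), $\mathbb E[Q;J\ne\emptyset]\le e^{-10\Lambda}$. On $[0,3\theta]$ we have $|\ell_t'|\le4P\tau$, so a grid of $P+1$ points approximates $\max\ell_t$ within $1$. Since $\mathbb Ee^{\ell_t(\vartheta)}=1$, this gives $\mathbb E\max_{t,\vartheta\le3\theta}e^{\ell_t(\vartheta)}\le\mathrm Ce^\Lambda$.

By independence and Markov's inequality, the event $J\neq\emptyset$ makes a negligible contribution to $p_B(z)$. Up to negligible terms,
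$$
\mathbb P\{J=\emptyset\}\,\mathbb P\{L^V>x+a\}\le p_B(z)\le\mathbb P\{L^V>x-a\}.
$$
Here $\mathbb P\{J=\emptyset\}\ge1-1/P$. Apply Lemma 3 at $\sqrt{z^2\pm2a}=z+O(a/z)$, and then Lemma 6. ∎

## B Proofs for the band

Theorems 2 and 3 are trivial unless $\Delta$ is small, so we assume this in Lemma 4 and in their proofs.

**Lemma 4.** *For each $z\in[1,\bar z]$, with probability at least $1-1/P$,*
$$
\sum_B|q^\flat_B(z)-q_B(z)|\le\mathrm C\Delta\sum_Bq_B(z).
$$

*Proof.* Fix a block and use the notation of Appendix A. If $J=\emptyset$, then $\gamma^\flat$ has the sample correlation matrix of the $V_p$. Put $\epsilon=\tau\sqrt{\Lambda/P}$.

By (11) and Bernstein's inequality, outside an event $E_B$ of probability at most $e^{-3\Lambda}$ the following hold:

- $J=\emptyset$;
- the sample mean of every $V_t$ is $O(\epsilon)$;
- the empirical and true $L_2$-norms of every $V_t$ and every $V_s-V_t$ differ by $O(\epsilon)$.

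Centering and normalizing then move each column by $O(\epsilon)$ in the empirical norm. So Lemma 2 gives $|q_B^\flat-q_B|\le\mathrm C\Delta q_B$ off $E_B$.

On $E_B$ we have $|q^\flat_B-q_B|\le mq_B$, because both numbers lie in $[2\bar\Phi(z),2m\bar\Phi(z)]$. By Markov's inequality, $\sum_Bmq_B\mathbf 1_{E_B}$ exceeds $\Delta\sum_Bq_B$ with probability at most $me^{-3\Lambda}/\Delta\le1/P$. ∎

The lemma does not require every block to be estimated well. With exponentially many blocks, some will not be.

*Proof of Theorem 2.* Let $\Pi(z)=\prod_B(1-q_B(z))$. Define $z_\pm$ by $\Pi(z_\pm)=1-\alpha\pm C_3\alpha\Delta$, with $C_3$ large. Then $1\le z_-\le z_+\le\bar z$, and $\sum_Bq_B(z_\pm)\le-\log\Pi(z_\pm)\le2\alpha$.

Two products of numbers in $[0,1]$ differ by at most the sum of the differences of their factors. So Lemma 4 gives
$$
\mathbb P\{z_-\le\hat z\le z_+\}\ge1-2/P.\tag{12}
$$
By Theorem 1,
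$$
\mathbb P\{\mathsf f^*\notin\mathcal I\}\le\sum_Bp_B(z_-)+\frac2P\le(1+\mathrm C\Delta)\log\frac1{\Pi(z_-)}+\frac2P .
$$
This is the claim, since $1/P\le\mathrm C\Delta$. ∎

*Proof of Theorem 3.* Condition on the offset. Let $\lambda(z)$ be the sum of $q_A(z)$ over all nonempty cells $A$. The cells fall into $2^d$ parity classes, and within a class the corresponding subvectors of $\gamma$ are independent. Hence $\Pi(z)\le\exp(-2^{-d}\lambda(z))$, and so $\lambda(z_-)\le2^d$. Therefore
$$
z_\pm\ge z_0:=\inf\{z\ge1:\lambda(z)\le2^d\},
$$
and $z_0$ does not depend on the offset.

From each block $B$ delete the first layer of cells in every coordinate direction, leaving a core $B'$. The predictions on different cores are independent. Let $\varrho$ be the sum of $q_A(z_0)$ over the deleted cells. A cell is deleted with probability at most $d/K$, so $\mathbb E\varrho\le d2^d/K$.

Take $z=z_\pm$. Both $\Pi(z)$ and $\Gamma(z)$ are within $\varrho$ of $\prod_B(1-q_{B'}(z))$. By Theorem 1 for the deleted cells, the coverage at critical value $z$ is within $2\varrho$ of $\prod_B(1-p_{B'}(z))$. By Theorem 1 for the cores, the two products differ by at most $\mathrm C\Delta\sum_Bq_B(z)\le\mathrm C\Delta$.

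So the coverage and $\Gamma$ both equal $1-\alpha+O(\Delta+\varrho)$ at $z_\pm$. Use monotonicity and (12), then average over the offset. ∎

*Proof of Proposition 1.* (1) By the union bound, the common bootstrap tail level is at least $\alpha/(2T)$. Let $\mathrm{kl}$ denote the Bernoulli divergence. By Chernoff's bound, the band misses at $t$ if $\bar{\mathsf f}_t=3/4+u$ with $u>0$ and
$$
P\,\mathrm{kl}(3/4+2u,\,3/4+u)>\log(2T/\alpha).
$$
Take the smallest such $u$ for which $P(3/4+u)$ is an integer. Then $u\asymp\sqrt{\log T/P}$, and the two sides differ by $O(1)$. The formula
$$
\mathrm{kl}(a+u,a)=\int_0^u\frac{(u-v)\,dv}{(a+v)(1-a-v)}
$$
shows that $\mathrm{kl}(3/4+u,3/4)\le\mathrm{kl}(3/4+2u,3/4+u)-\mathrm cu^3$. Hence
$$
\mathbb P\{\bar{\mathsf f}_t=3/4+u\}\ge\frac{e^{-P\,\mathrm{kl}(3/4+u,\,3/4)}}{P+1}\ge\frac{\mathrm c\alpha\,e^{\mathrm cPu^3}}{PT}\gg\frac1T,
$$
since $Pu^3\gg P^{1/4}$. Independence over $t$ finishes the argument.

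(2) Fix $A>0$ and define $z$ by $T\bar\Phi(z)=A$. Let $R=P+2\sqrt{P/\alpha}$, so that $\mathbb P^\flat\{\|\omega\|^2>R\}\le\alpha/2$. For any data,
$$
\mathbb P^\flat\{\|\gamma^\flat\|_\infty>z\}\le\alpha/2+2T\bar\Phi(z)\,\mathbb P\{\chi^2_{P-1}\le R-z^2\}.
$$
The last probability tends to zero because $z^2\gg\sqrt P$. Thus $\hat z\le z$ for large $P$. By Theorem 1 with $m=1$ and independence, the coverage is eventually at most $(1-\bar\Phi(z))^T\le e^{-A}$. Let $A\to\infty$. ∎

## C Proof for Kernel Ridge Regression

Regard $W$ as an operator on $\mathcal H$, and let $k_x$ be the kernel section at $x$. Put $\varphi(x)=(W+\rho)^{-1/2}k_x$, so that $\|\varphi(x)\|_{\mathcal H}^2\le\mathrm C\mathcal T$. For one machine define
$$
A=\frac1S\sum_i\varphi(X_i)\otimes\varphi(X_i)+\rho(W+\rho)^{-1},\qquad\mathbb EA=I.
$$
Fix a small constant $c_2$. By Lemma 7 in the Hilbert–Schmidt norm, $\|A-I\|\le c_2$ except with probability $2e^{-\mathrm cS/\mathcal T^2}$. Condition every machine on this event. The machines remain i.i.d., and the conditioning costs the last term of Corollary 1.

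The normal equations give
$$
\hat f(x)-f^*(x)=\sum_ia_i\varepsilon_i-\rho\big\langle\varphi(x),A^{-1}(W+\rho)^{-1/2}f^*\big\rangle,\qquad a_i=\frac1S\big\langle\varphi(x),A^{-1}\varphi(X_i)\big\rangle .
$$
At a prediction point, Assumption 4 yields
$$
S\sum_ia_i^2=\big\langle\varphi(x),W(W+\rho)^{-1}\varphi(x)\big\rangle+O(c_2\mathcal T)\asymp\mathcal T .
$$
So the noise term is sub-Gaussian with scale $\mathrm C\sqrt{\mathcal T/S}$, and $\sigma_t^2\ge\mathrm c\mathcal T/S$.

The source condition gives $\|(W+\rho)^{-1/2}f^*\|_{\mathcal H}\le\rho^{r-1}\|\psi\|_{L_2}$. The second term is therefore at most $\mathrm C\sqrt{\mathcal T}\rho^r\|\psi\|_{L_2}$ in absolute value.

We may assume $\sqrt S\rho^r\|\psi\|_{L_2}\le1$, since otherwise the corollary is trivial. Then Assumptions 1 and 2 hold with $\mathcal G\le\mathrm C$ and $\mathcal B\le\mathrm C\sqrt S\rho^r\|\psi\|_{L_2}$. Theorem 2 proves Corollary 1. ∎

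## D Tools

**Lemma 5** (Cramér's theorem for bounded summands; see Chen, Fang and Shao, 2013). *Let $\Sigma$ be a sum of independent centered variables bounded by $b\le1$, with $\mathrm{Var}[\Sigma]=1$. For $0\le u\le b^{-1/3}$,*
$$
\left|\frac{\mathbb P\{\Sigma>u\}}{\bar\Phi(u)}-1\right|\le\mathrm C(1+u^3)b .
$$

**Lemma 6** (after Chernozhukov, Chetverikov and Kato, 2015). *For a centered Gaussian vector $\gamma$ with unit variances and $0\le u<z$,*
$$
\mathbb P\{\max\gamma>z-u\}\le e^{(z+1)u}\,\mathbb P\{\max\gamma>z\}.
$$

*Proof.* Delete repeated coordinates and let $r_{st}$ be the correlations. At $y>0$ the maximum has density
$$
\Phi'(y)\sum_t\mathbb P\{\gamma_s-r_{st}\gamma_t\le(1-r_{st})y\text{ for all }s\}.
$$
The sum is nondecreasing in $y$, hence so is $\mathbb P\{\max\gamma>y\}/\bar\Phi(y)$. Finally, $\Phi'(y)/\bar\Phi(y)\le y+1$. ∎

**Lemma 7** (Pinelis, 1994). *Let $\zeta_1,\dots,\zeta_S$ be independent centered vectors in a separable Hilbert space, with norms at most $b$. Then*
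$$
\mathbb P\Big\{\Big\|\sum_i\zeta_i\Big\|>u\Big\}\le2e^{-u^2/(2Sb^2)}.
$$
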